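# Just Enough Garbage: The Exact Regret of Bootstrapping Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of Giro, the bandit algorithm of Kveton et al. (2019a) that bootstraps its history after adding $a$ zeros and $a$ ones per observed reward. Its known guarantee is a logarithmic upper bound for Bernoulli rewards and $a>1/\sqrt2$. We analyze the unmodified algorithm for all $[0,1]$ rewards and all $a>0$. A single ratio $r$ of divergences decides the outcome. If $r<1$, the $n$-round regret equals $\sum_i(\Delta_i/J_i)(\log n-\frac12\log\log n)+O(1)$, where $\Delta_i$ is the gap of arm $i$ and $J_i$ is an explicit rate. Otherwise it is $n^{1-1/r+o(1)}$. The regret is logarithmic on every problem if and only if $a\ge a_*$, for a constant $a_*\in(1/9,1/8]$ that we characterize exactly. In this range, the worst-case regret with $K$ arms is $\Theta(\sqrt{Kn\log K})$.

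## 1. Introduction

In a *multi-armed bandit* (Lai and Robbins, 1985), an agent repeatedly chooses one of $K$ *arms* and collects a random reward from it. The reward distributions are unknown. The agent must therefore spend some pulls on arms that look poor, in case their early rewards were unlucky.

*Bootstrapping* does this without confidence sets or posteriors: the agent resamples its data and acts greedily on the result. Resampling alone can lead to linear regret. Kveton et al. (2019a) repaired this with Giro, which adds $a$ *pseudo rewards* of each extreme value per observation. They proved logarithmic regret for Bernoulli rewards and $a>1/\sqrt2$.

That result leaves a wide gap between theory and practice. At $a=1$, its leading constant exceeds $10^{13}$. It covers neither the continuous rewards nor the settings $a=1/3$ and $a=1/10$ in the experiments of the same paper. Later work reached more general rewards by changing the algorithm (Kveton et al., 2019b; Wan et al., 2023), and gave upper bounds under sufficient conditions on the amount of perturbation.

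This paper closes the gap for Giro itself, and has four contributions. First, we find its regret up to an additive constant on every $[0,1]$ problem with $r<1$. Second, we find the exact polynomial exponent on all remaining problems. Third, we show that Bernoulli problems need the most pseudo rewards, and deduce a necessary and sufficient condition on $a$ for logarithmic regret. Finally, we prove a finite-time bound with the sharp leading constant, and matching upper and lower gap-free bounds.

## 2. Setting

Let $\mathcal P$ be the set of distributions on $[0,1]$. For $F\in\mathcal P$, we write $m(F)$ for its mean and $M_F(\lambda)=\int e^{\lambda x}\,dF(x)$. The point mass at $x$ is $\delta_x$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $d(p,q)=\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))$.

A *problem* consists of $K\ge2$ distributions $P_i\in\mathcal P$ with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gaps are $\Delta_i=\mu_1-\mu_i$. The $s$-th pull of arm $i$ returns $X_{i,s}\sim P_i$. All these rewards are independent, and $\mathcal X$ is the $\sigma$-algebra that they generate. The empirical distribution of $X_{i,1},\dots,X_{i,s}$ is $F_{i,s}$.

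Let $I_t$ be the arm pulled in round $t$, and $T_{i,t}$ the number of pulls of arm $i$ up to round $t$. Let $\mathcal F_t$ contain everything drawn or observed up to that round. The regret is
$$R(n)=\sum_{i=2}^K\Delta_i\,\mathbb E T_{i,n}.$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $a$ unless we say otherwise, and subscripts indicate further dependence.

## 3. Bootstrapping with Pseudo Rewards

### 3.1 Algorithm Giro

Fix $a>0$ and let $\alpha=2a+1$. In round $t$, Giro does the following, independently for each arm $i$ with $s=T_{i,t-1}\ge1$.

1. Draw $k\in\{\lfloor as\rfloor,\lceil as\rceil\}$ with mean $as$.
2. Form a history from the $s$ observed rewards, $k$ zeros, and $k$ ones.
3. Draw $s+2k$ entries of this history with replacement, and let $\hat\mu_{i,t}$ be their average.

An unpulled arm has $\hat\mu_{i,t}=\infty$. Giro pulls an arm with the largest $\hat\mu_{i,t}$, with any tie-breaking rule. Step 1 is the rounding used by Kveton et al. (2019a, Section 6.1), and has no effect for integer $a$.

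We call $\theta_{i,t}=\alpha\hat\mu_{i,t}-a$ the *value* of the arm. This rescaling changes no decision. Let $Q_{i,s}(y)$ be the probability, given $\mathcal X$, that a value computed from $F_{i,s}$ is at least $y$. In particular, $Q_{i,0}(y)=1$.

Given the rewards and $k$, the mean of such a value $\theta$ is within $\alpha/s$ of $m(F_{i,s})$. Applying Hoeffding's inequality to the rewards and to the resampling gives
$$\mathbb P(|\theta-\mu_i|\ge x)\le Ce^{-csx^2}\qquad(s\ge1,\ x\ge0).\tag{1}$$

### 3.2 Bootstrap Rate

For $F\in\mathcal P$, let $\tilde F=(F+a\delta_0+a\delta_1)/\alpha$ and define
$$\Lambda_F(\lambda)=\alpha\log M_{\tilde F}(\lambda)-a\lambda,\qquad J(F,y)=\sup_{\lambda\ge0}\,[\lambda y-\Lambda_F(\lambda)].$$
For $p\le q$, the Bernoulli rate $J(\mathrm{Ber}(p),q)$ equals
$$D_a(p,q)=(q+a)\log\frac{q+a}{p+a}+(1-q+a)\log\frac{1-q+a}{1-p+a}.$$
By concavity of the logarithm, all $F,F'\in\mathcal P$ satisfy
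$$\Lambda_{F'}(\lambda)\le\Lambda_F(\lambda)+\frac{M_{F'}(\lambda)-M_F(\lambda)}{M_{\tilde F}(\lambda)}.\tag{2}$$

**Lemma 1.** *There are $L,v>0$, depending only on $a$, such that the following holds for all $F\in\mathcal P$ and $y\le1+a/2$. The supremum in $J(F,y)$ is attained at some $\lambda\in[0,L]$, and $v\le\Lambda_F''\le\alpha/4$ on $[0,L]$. On this range of $y$, the function $J(F,\cdot)$ is convex, non-decreasing, $L$-Lipschitz, and zero for $y\le m(F)$. If $x=y-m(F)\ge0$, then*
$$\Lambda_F'(\lambda)=y,\qquad \frac{4x}{\alpha}\le\lambda\le\frac xv,\qquad \frac{2x^2}{\alpha}\le J(F,y)\le\frac{x^2}{2v}.$$

*Proof.* We have $\Lambda_F(\lambda)\ge(a+1)\lambda-\alpha\log(\alpha/a)$. So the objective is negative beyond $L=(2\alpha/a)\log(\alpha/a)$. Next, $\Lambda_F''(\lambda)/\alpha$ is the variance of $\tilde F$ tilted by $e^{\lambda x}$. For $\lambda\in[0,L]$, this law has mass at least $ae^{-L}/\alpha$ at both $0$ and $1$, so we can take $v=ae^{-L}/2$. The remaining claims follow from the definition of $J$, $\Lambda_F(0)=0$, and $\Lambda_F'(0)=m(F)$. ∎

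For $i\ge2$, let $J_i=J(P_i,\mu_1)$ and let $\lambda_i$ attain this supremum. The empirical rate of arm $i$ is close to a random walk.

**Lemma 2.** *Fix $i\ge2$. There are random walks $W_s\in\mathbb R$ and $Z_s\in\mathbb R^2$, whose $s$-th increments are bounded functions of $X_{i,s}$, such that*
$$sJ(F_{i,s},y)\ge W_s-s\lambda_i(\mu_1-y),\qquad sJ(F_{i,s},\mu_1)\le W_s+C\|Z_s\|^2/s.$$
*The increments of $Z$ have mean zero. Those of $W$ have mean $J_i$ and lie in an interval of length $C\Delta_i$.*

*Proof.* Let the increment of $Z$ be $(e^{\lambda_iX},Xe^{\lambda_iX})$ minus its mean, with $X=X_{i,s}$. Let $W_s=sJ_i-Z_s^{(1)}/M_{\tilde P_i}(\lambda_i)$. Its increments have range at most $e^{\lambda_i}-1\le C\Delta_i$. The first inequality follows from (2) at $\lambda_i$. By strong concavity,
$$J(F,\mu_1)\le\lambda_i\mu_1-\Lambda_F(\lambda_i)+\big(\Lambda'_{P_i}(\lambda_i)-\Lambda'_F(\lambda_i)\big)^2/(2v).$$
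Both $\Lambda_F(\lambda_i)$ and $\Lambda'_F(\lambda_i)$ are functions of $(M_F(\lambda_i),M_F'(\lambda_i))$ with bounded first and second derivatives. Taylor expansion at $P_i$ gives the second inequality. ∎

The rate determines the bootstrap tail up to a constant factor, uniformly over histories.

**Lemma 3.** *Let $\theta$ be the value computed from any $s\ge1$ fixed rewards with empirical distribution $F$. Let $y\le1+a/2$ and $\Xi=sJ(F,y)$. Then*
$$\frac{c\,e^{-\Xi}}{1+\sqrt\Xi}\le\mathbb P(\theta>y)\le\mathbb P(\theta\ge y)\le\frac{C\,e^{-\Xi}}{1+\sqrt\Xi}.$$

*Proof.* See Appendix D. ∎

### 3.3 Informal Justification

This subsection is only motivation. On a typical run, arm $i$ is pulled until its chance of beating $\mu_1$ falls to about $1/n$. By Lemma 3, this takes $s$ pulls, where $sJ_i+\frac12\log s\approx\log n$.

On an atypical run, the first $s$ rewards of arm 1 look like a sample from some other $F$. This has probability about $e^{-s\,\mathrm{KL}(F\|P_1)}$. The arm then waits about $e^{sJ(F,\mu_2)}$ rounds for its next pull. Such runs are harmless if the first exponent dominates the second. This suggests the quantity
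$$r=\sup_{F\in\mathcal P,\ F\ne P_1}\frac{J(F,\mu_2)}{\mathrm{KL}(F\|P_1)}.\tag{3}$$

## 4. Analysis

Section 4.1 controls the rounds in which no arm is optimistic. Sections 4.2 to 4.4 state our theorems, and Section 4.5 discusses them.

### 4.1 Rounds Without Optimism

Let $N_n(y)$ be the number of rounds $t\le n$ in which all values are below $y$. Part (b) of the next lemma comes from Agrawal and Goyal (2013) and Theorem 1 of Kveton et al. (2019a).

**Lemma 4.** *The following hold for all $y\le1$.*

*(a) Given $\mathcal X$, the probability that $T_{i,t-1}=s$ and $\theta_{i,t}\ge y$ for some $t\le n$ is at most $\min\{1,nQ_{i,s}(y)\}$.*

*(b) $\mathbb EN_n(y)\le\sum_{s\ge1}\mathbb E\min\{1/Q_{1,s}(y)-1,\,n\}$.*

*(c) $\mathbb P(N_n(y)=0\mid\mathcal X)\ge\prod_{s\ge1}Q_{2,s}(y)$.*

*Proof.* Condition on $\mathcal X$. Part (a) is a union bound.

For (b), fix $s$ and let $A_t=\{T_{1,t-1}=s,\ \max_{j\ne1}\theta_{j,t}<y\}$. Then
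$$\mathbb P(A_t,\ \theta_{1,t}<y)=(1/Q_{1,s}(y)-1)\,\mathbb P(A_t,\ \theta_{1,t}\ge y).$$
The event on the right forces a pull of arm 1, so it occurs for at most one $t$. Thus the sum over $t\le n$ is at most $\min\{1/Q_{1,s}(y)-1,n\}$. Now sum over $s$.

For (c), let $Y_t=\mathbf 1\{N_t(y)=0\}\prod_{s\ge T_{2,t}}Q_{2,s}(y)$. If an arm other than 2 has value at least $y$ in round $t$, then $Y_t\ge Y_{t-1}$. Otherwise, with probability $q=Q_{2,T_{2,t-1}}(y)$, arm 2 is pulled with value at least $y$, and then $Y_t=Y_{t-1}/q$. So $Y$ is a submartingale, and $\mathbb P(N_n(y)=0)\ge\mathbb EY_n\ge Y_0$. ∎

**Lemma 5.** *Let $y<\mu_1$ and $\beta>0$. Suppose that $\beta J(F,y)\le\mathrm{KL}(F\|P_1)$ for all $F\in\mathcal P$. Then for any $\gamma\in(0,1]$ with $\gamma<\beta$,*
$$\mathbb EN_n(y)\le\frac{C}{(\mu_1-y)^2}+C_{\beta,\gamma}\,n^{1-\gamma}.$$

*Proof.* See Appendix E. ∎

### 4.2 Regret on a Fixed Problem

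**Theorem 1.** *Fix any $a>0$ and any problem with $[0,1]$ rewards. Let $r$ be as in (3), and let $n\to\infty$.*

*(a) If $r<1$, then*
$$R(n)=\sum_{i=2}^K\frac{\Delta_i}{J(P_i,\mu_1)}\Big(\log n-\frac12\log\log n\Big)+O(1).$$

*(b) If $r\ge1$, then $R(n)=n^{1-1/r+o(1)}$.*

*Proof.* See Appendix A. ∎

In case (a), Lemma 5 shows that underestimating arm 1 costs $O(1)$ in total. The pulls of the other arms are then counted with the walk in Lemma 2. In case (b), Lemma 5 gives the upper bound, and a change of measure combined with Lemma 4(c) gives the lower bound.

### 4.3 Critical Number of Pseudo Rewards

The largest $r$ over all problems is a supremum over pairs of distributions. It reduces to two real variables. Define
$$\rho(a)=\sup_{0\le p<q<1}\frac{D_a(p,q)}{d(p,q)}.$$

**Theorem 2.** *(a) The function $\rho$ is finite, continuous, and strictly decreasing. The equation $\rho(a)=1$ has a unique root $a_*$, and $1/9<a_*\le1/8$.*

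*(b) All $F,G\in\mathcal P$ satisfy $J(F,m(G))\le\rho(a)\,\mathrm{KL}(F\|G)$.*

*(c) If $a\ge a_*$, the expansion in Theorem 1(a) holds on every problem. If $a<a_*$, then for any $K\ge2$ and $\eta<1-1/\rho(a)$, some $K$-armed Bernoulli problem has $R(n)\ge n^\eta$ for all large $n$.*

*Proof.* See Appendix B. ∎

A numerical evaluation, which we neither certify nor use, gives $a_*\approx0.115$.

### 4.4 Finite-Time and Gap-Free Regret

Let $R^*(n,K)$ be the supremum of the regret of Giro over all $K$-armed problems.

**Theorem 3.** *(a) For $a>a_*$, any problem, any $n\ge1$, and any $\varepsilon\in(0,1]$,*
$$R(n)\le\sum_{i=2}^K\left[\frac{(1+\varepsilon)\,\Delta_i\log(1+n\Delta_i^2)}{J(P_i,\mu_1)}+\frac{C}{\varepsilon^2\Delta_i}\right].$$

*(b) Suppose that $\rho(a)<2$, which holds for all $a>1/16$. Then for all $K\ge2$ and $n\ge K\log K$,*
$$c\sqrt{Kn\log K}\le R^*(n,K)\le C\sqrt{Kn\log K}.$$

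*(c) For any $a>0$ and fixed $K$, we have $R^*(n,K)=n^{\max\{1/2,\,1-1/\rho(a)\}+o(1)}$.*

*Proof.* See Appendix C. ∎

### 4.5 Discussion

By Lemma 1, $\Delta_i/J_i\le(a+\frac12)/\Delta_i$. The coefficient of $\Delta_i^{-1}\log n$ is therefore at most $3/2$ at $a=1$, where Theorem 2 of Kveton et al. (2019a) gives more than $10^{13}$. At $a=1/8$ it is at most $5/8$. By the Lai–Robbins bound, no algorithm can guarantee less than $1/2$ on all problems.

The exact constant also shows that Giro adapts to variance. If $P_i$ has mean $1/2$ and variance $\sigma^2$, then $\Delta_i/J_i\sim(2\sigma^2+a)/\Delta_i$ as $\Delta_i\to0$. At $a=1/8$ and small $\sigma$, this is up to four times below the Lai–Robbins bound for algorithms that first binarize their rewards.

Our results settle the two heuristic settings tested by Kveton et al. (2019a). The choice $a=1/3$ has logarithmic regret on every problem, and the choice $a=1/10$ does not. For Bernoulli means $0.6$ and $0.59$, we have $r\ge D_{1/10}(0,0.59)/d(0,0.6)>1.026$, so $R(n)\ge n^{1/40}$ for large $n$.

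Giro does not attain the optimal problem-dependent constant when $a>a_*$. By Theorem 2(b), its constant is at least $1/\rho(a)$ times that of Burnetas and Katehakis (1996). We have not optimized the constants $C$, and at $r=1$ we identify the regret only as $n^{o(1)}$.

## 5. Related Work

Kveton et al. (2019a) introduced Giro. To our knowledge, their Bernoulli bound was the only regret guarantee for it. Vaswani et al. (2018) proved a lower bound for the bootstrap without pseudo rewards.

Two later algorithms also add pseudo rewards in proportion to the data. Perturbed-history exploration (Kveton et al., 2019b) handles $[0,1]$ rewards, and multiplier bootstrap exploration (Wan et al., 2023) handles sub-Gaussian rewards. Both have $O(\sum_i\Delta_i^{-1}\log n)$ bounds with large constants, and gap-free bounds of order $\sqrt{Kn\log n}$. Our gap-free bound replaces $\log n$ by $\log K$, and our rates and our condition on $a$ come with matching lower bounds.

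Other designs attain the Burnetas–Katehakis constant. Examples are non-parametric Thompson sampling (Riou and Honda, 2020) and KL-UCB-switch (Garivier et al., 2022). The latter is also minimax optimal, and has an upper bound with a negative $\log\log n$ term. We do not claim that Giro outperforms them. Baudry et al. (2023) give general sufficient conditions for first-order upper bounds for randomized algorithms.

Fan and Glynn (2021) showed that a ratio of divergences governs the regret tail of KL-UCB, and that misspecification leads to polynomial regret. The ratio (3) and our change of measure are analogues of theirs. Honda and Takemura (2014) found a related transition in the prior of Gaussian Thompson sampling.

Several of our tools are adapted from earlier work. Lemma 3 is a uniform version of the tilting argument of Bahadur and Ranga Rao (1960). Lemma 2 follows the approach of non-linear renewal theory (Lai and Siegmund, 1977). The test function in Appendix E is from Honda and Takemura (2010). The lower bound in Theorem 3(b) adapts the construction of Agrawal and Goyal (2013) for Gaussian Thompson sampling.

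## 6. Conclusions

We characterize the regret of Giro for all bounded rewards and any number of pseudo rewards. The analysis compares two large-deviation rates: that of drawing a bad history, and that of escaping it by resampling. One zero and one one per eight observations suffice for logarithmic regret on every problem, and one of each per nine observations do not. Contextual Giro is not covered by our results, and we leave open whether it has a similar threshold.

## A. Proof of Theorem 1

In this appendix, constants may also depend on the problem. Let $r(y)$ be (3) with $y$ in place of $\mu_2$. By Lemma 1 and Pinsker's inequality, $r(y)\le1/(4v)$ for $y\le\mu_1$. As a finite supremum of convex functions, $r(\cdot)$ is continuous on $(-\infty,\mu_1)$.

Fix $y_0\in(\mu_2,\mu_1)$. For $i\ge2$, let $S_{i,n}$ count the pulls of arm $i$ up to round $n$ in which its value is at least $y_0$. Then $T_{i,n}\le N_n(y_0)+S_{i,n}$. By Lemma 4(a) and (1), for integers $s\ge1$,
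$$\mathbb P(S_{i,n}>s)\le\sum_{u\ge s}n\,\mathbb EQ_{i,u}(y_0)\le Cne^{-cs}.\tag{4}$$
In particular, $\mathbb ES_{i,n}=O(\log n)$.

### Concentration of the Optimal Arm in Part (a)

Let $r<1$ and choose $y_0$ with $r(y_0)<1$. Lemma 5 with $\gamma=1$ shows that $N=\lim_nN_n(y_0)$ has a finite mean. Hence
$$f(n):=\sum_{i\ge2}\mathbb ET_{i,n}=O(\log n).$$
Let $G_t$ be the event that $|\theta_{1,u}-\mu_1|\le u^{-1/3}$ in all rounds $u\ge t$. We claim that
$$\mathbb P(G_t^c)\le C(\log t)/t\qquad(t\ge8).\tag{5}$$

Suppose that $T_{1,u-1}<u/2$ for some $u\in[2^jt,2^{j+1}t)$. Then there are at least $2^jt/4$ suboptimal pulls by round $2^{j+1}t$. By Markov's inequality, the probabilities of these events sum over $j\ge0$ to $O((\log t)/t)$.

Next, apply (1) and sum over the possible values of $T_{1,u-1}$. The event that $T_{1,u-1}\ge u/2$ and $|\theta_{1,u}-\mu_1|>u^{-1/3}$ has probability at most $Cu\exp(-cu^{1/3})$. Summing over $u\ge t$ proves (5).

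### Upper Bound in Part (a)

Let $h_n=\log n-\frac12\log\log n$, with $n$ large. Fix $i\ge2$ and $s\ge2$. If pull $s+1$ of arm $i$ occurs after round $s^3$ and $G_{s^3}$ holds, then the value of the arm at that pull is at least $\mu_1-1/s$. By Lemma 4(a),
$$\mathbb P(T_{i,n}>s)\le\mathbb P(T_{i,s^3}>s)+\mathbb P(G_{s^3}^c)+\mathbb E\min\{1,nQ_{i,s}(\mu_1-1/s)\}.\tag{6}$$
By (4), the first term is at most $\mathbb P(N>s/2)+Cs^3e^{-cs}$. With (5), the first two terms have a finite sum over $s$ that does not depend on $n$.

For the third term, let $\Xi=sJ(F_{i,s},\mu_1-1/s)$. By Lemma 3,
$$\min\{1,nQ_{i,s}(\mu_1-1/s)\}\le\min\{1,e^{h_n+C-\Xi}\}.$$
Indeed, for $\Xi\ge\frac12\log n$ we use $1+\sqrt\Xi\ge c\sqrt{\log n}$, and otherwise the right side is $1$. Lemma 2 gives $\Xi\ge W_s-L$. So the third term is at most $\mathbb P(W_s\le h_n+C+E)$, where $E$ is an independent standard exponential variable.

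For $x\ge0$, Wald's identity shows that the first time $W$ exceeds $x$ has mean at most $x/J_i+C$. The expected number of later visits to $(-\infty,x]$ is at most $\sum_s\mathbb P(W_s\le0)$, which is finite by Hoeffding's inequality. Thus $\sum_s\mathbb P(W_s\le x)\le x/J_i+C$. We sum (6) over $s$ and get, for some constant $C_0$,
$$\mathbb ET_{i,n}\le h_n/J_i+C_0.\tag{7}$$

### Lower Bound in Part (a)

Let $n$ be large and $y_n=\mu_1+2n^{-1/3}\le1+a/2$. Fix $i\ge2$. For $n<t\le2n$, define
$$T=T_{i,t-1},\qquad \Xi_t=TJ(F_{i,T},y_n),\qquad e_t=\mathbb E(h_n-\Xi_t)^+,\qquad p_t=\mathbb P(I_t\ne1\mid\mathcal F_{t-1}).$$

First, we bound the average of $e_t$. Let $B_t=\{Q_{1,T_{1,t-1}}(y_n)\le1/2\}$. By Markov's inequality and (5),
$$\mathbb P(B_t^c)\le2\,\mathbb P(\theta_{1,t}\ge y_n)=O((\log n)/n).$$
The values are independent given $\mathcal F_{t-1}$, so $p_t\ge Q_{i,T}(y_n)/2$ on $B_t$. If in addition $\Xi_t\le h_n$, Lemma 3 gives $np_t\ge ce^{h_n-\Xi_t}$. Hence $(h_n-\Xi_t)^+\le\log(1+Cnp_t)$ on $B_t$. By Jensen's inequality,
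$$\frac1n\sum_{t=n+1}^{2n}e_t\le C+\log\big(1+f(2n)-f(n)\big).\tag{8}$$

Second, we bound $\mathbb E\Xi_t$. By Lemmas 1 and 2,
$$\Xi_t\le W_T+C\|Z_T\|^2/T+2Ln^{-1/3}T.$$
The processes $W_{T_{i,u}}-J_iT_{i,u}$ and $Z_{T_{i,u}}$ are martingales in $u$. Their increments are bounded and vanish unless $I_u=i$. Therefore $\mathbb EW_T=J_i\mathbb ET$ and $\mathbb E\|Z_T\|^2\le C\,\mathbb ET\le C\log n$.

Since $J(\cdot,y_n)$ is uniformly bounded, there is $c_1>0$ such that $T<c_1\log n$ implies $\Xi_t<h_n/2$. So $\mathbb P(T<c_1\log n)\le2e_t/h_n$. On this event, $\|Z_T\|^2/T\le CT\le C\log n$. On its complement, $\|Z_T\|^2/T\le\|Z_T\|^2/(c_1\log n)$. Thus $\mathbb E[\|Z_T\|^2/T]\le C+Ce_t$, and
$$h_n\le\mathbb E\Xi_t+e_t\le J_i\,\mathbb ET_{i,2n}+C+Ce_t.\tag{9}$$

Finally, let $g(n)=\sum_{i\ge2}(h_n/J_i+C_0-\mathbb ET_{i,n})$. Each summand is non-negative by (7). Since $h_{2n}-h_n=O(1)$, we have $f(2n)-f(n)\le g(n)+C$. We average (9) over $t$, apply (8), and sum over $i$. This gives
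$$g(2n)\le C+C\log(1+g(n))\le C'+g(n)/2.$$
So $g$ is bounded along powers of two. Because $\mathbb ET_{i,n}$ is non-decreasing in $n$, $g$ is bounded for all large $n$. Hence $\mathbb ET_{i,n}=h_n/J_i+O(1)$ for each $i\ge2$, which proves (a).

### Upper Bound in Part (b)

Let $r\ge1$ and $0<\gamma<1/r$. Choose $y_0$ so that $\gamma<1/r(y_0)$. Lemma 5 with $\beta=1/r(y_0)$ and (4) give $R(n)=O(n^{1-\gamma})$.

### Lower Bound in Part (b)

For $r=1$, it suffices that $R(n)\ge\Delta_2$ when $n\ge K$. Let $r>1$ and $\varepsilon>0$. By continuity of $r(\cdot)$, there are $y<\mu_2$ and $F\in\mathcal P$ such that $J:=J(F,y)>0$ and $\mathrm{KL}(F\|P_1)\le(1/r+\varepsilon)J$. Let
$$s=\lceil(1+\varepsilon)^2J^{-1}\log n\rceil,\qquad A=\{J(F_{1,s},y)\ge J/(1+\varepsilon)\}.$$

Let $\pi_n$ be the probability of $A$ when the rewards of arm 1 are drawn from $F$. The law of large numbers for $M_{F_{1,s}}(\lambda)$, at the $\lambda$ that attains $J$, gives $\pi_n\to1$. By data processing,
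$$s\,\mathrm{KL}(F\|P_1)\ge d(\pi_n,\mathbb P(A))\ge\pi_n\log(1/\mathbb P(A))-\log2.$$
So $\mathbb P(A)\ge n^{-(1+\varepsilon)^2(1/r+\varepsilon)-o(1)}$. On $A$, Lemma 3 gives $nQ_{1,s}(y)\le Cn^{-\varepsilon}$.

Let $\Pi=\prod_{u\ge1}Q_{2,u}(y)$. Each factor is positive, and $\sum_u\mathbb E[1-Q_{2,u}(y)]<\infty$ by (1). Hence $\Pi>0$ almost surely. Moreover, $\Pi$ is independent of $A$ and does not depend on $n$.

If $N_n(y)=0$, then every pulled arm has value at least $y$. By Lemma 4(a) and (c),
$$\mathbb P(T_{1,n}\le s)\ge\mathbb E\big[\mathbf 1_A\,(\Pi-nQ_{1,s}(y))\big]\ge\mathbb P(A)\,(\mathbb E\Pi-Cn^{-\varepsilon}).$$
Now use $R(n)\ge\Delta_2(n-s)\,\mathbb P(T_{1,n}\le s)$ and let $\varepsilon\to0$. ∎

## B. Proof of Theorem 2

### Existence of the Threshold

Differentiation gives
$$d(p,q)=\int_p^q(u-p)\Big[\frac1u+\frac1{1-u}\Big]du,\qquad D_a(p,q)=\int_p^q(q-u)\Big[\frac1{u+a}+\frac1{1-u+a}\Big]du.\tag{10}$$
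Thus $D_a\le(q-p)^2/a$ and $d\ge2(q-p)^2$, so $\rho$ is finite. Comparing the integrands for $a<a'$ gives
$$\frac a{a'}\,\rho(a)\le\rho(a')\le\frac{1+a}{1+a'}\,\rho(a).\tag{11}$$
So $\rho$ is continuous and strictly decreasing. Also $\rho(1/9)>1$, because
$$D_{1/9}(0,\tfrac23)=\tfrac79\log7+\tfrac49\log\tfrac25>\log3=d(0,\tfrac23),$$
which is equivalent to $7^7\,2^4>3^9\,5^4$. To finish (a), we show that $\rho(1/8)\le1$.

### Upper Bound on the Threshold

Let
$$\phi(u)=\int_0^1\frac{t\,dt}{u+t}=1-u\log\Big(1+\frac1u\Big),\qquad \psi(u)=\int_0^1\frac{(1-t)\,dt}{u+t}=(1+u)\log\Big(1+\frac1u\Big)-1.$$
Both decrease to zero, with $\phi''(u)=1/[u(1+u)^2]$ and $\psi''(u)=1/[u^2(1+u)]$.

Let $a=1/8$ and $(x,z,A)=(p,1-q,a)/(q-p)$. Then $x\ge0$ and $0<z\le8A-1$. By (10), the claim $D_a(p,q)\le d(p,q)$ is equivalent to
$$e_A(x):=\psi(x+A)-\phi(x)\le\psi(z)-\phi(z+A).$$
The right side is convex in $z$ and vanishes at infinity, so it is non-negative and non-increasing. It therefore suffices to prove, for $A>1/8$, that
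$$\Phi(A):=\sup_{x\ge0}e_A(x)\ \le\ \Psi(A):=\psi(8A-1)-\phi(9A-1).$$

The function $\Phi$ is convex and non-increasing. The sign of $e_A''(x)$ is that of
$$(1-3A)\,x\,(x+1+A)-A^2(1+A).$$
For $A=1/3$, the function $e_A$ is concave and vanishes at infinity, so $\Phi(1/3)\le0$. This settles $A\ge1/3$.

For $A<1/3$, the function $e_A$ is first concave, and then convex and non-increasing. So if $x_1$ lies in the concave part and $e_A'(x_1)\le0$, then $\Phi(A)\le e_A(x_1)-x_1e_A'(x_1)$. This yields three bounds.

- For $A=1/4$ and $x_1=0.1$, we have $e_A<0.0622$ and $-0.02<e_A'<0$. So $\Phi(1/4)<0.07$.
- For $A=1/6$ and $x_1=0.01$, we have $e_A<0.2774$ and $-0.14<e_A'<0$. So $\Phi(1/6)<0.28$.
- By convexity of $\psi$, $\Phi(1/8)\le\Phi(1/6)+\psi(1/8)-\psi(1/6)<0.49$.

The function $\Psi$ is convex on $(1/8,1/3]$, because $\psi''(z)\ge\frac85\phi''(z)\ge\frac{81}{64}\phi''(z+A)$ for $z\le5/3$. On each interval below, $\Psi$ lies above the indicated tangent and $\Phi$ lies below its chord.

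| Interval | Tangent point | Tangent at the endpoints is at least | $\Phi$ at the endpoints is at most |
|---|---|---|---|
| $[1/8,1/6]$ | $1/6$ | $0.77,\ 0.39$ | $0.49,\ 0.28$ |
| $[1/6,1/4]$ | $5/24$ | $0.30,\ 0.08$ | $0.28,\ 0.07$ |
| $[1/4,1/3]$ | $1/3$ | $0.09,\ 0.06$ | $0.07,\ 0$ |

Hence $\Phi\le\Psi$, and (a) is proved.

### Reduction to Bernoulli Rewards

We use the Gibbs variational inequality. For bounded $\varphi$, it states that $\int\varphi\,dF-\log\int e^\varphi dG\le\mathrm{KL}(F\|G)$, with equality when $dF\propto e^\varphi dG$.

Let $\rho=\rho(a)$ and $y=m(G)$. If $y=1$, then $\mathrm{KL}(F\|G)$ is finite only for $F=G$, and (b) is trivial. Let $y<1$ and fix $\lambda>0$. We must show that $\lambda y\le\Lambda_F(\lambda)+\rho\,\mathrm{KL}(F\|G)$.

First, we reduce to two-point laws. Let $\kappa=1/M_{\tilde F}(\lambda)$ and $w(x)=\exp(-\kappa e^{\lambda x}/\rho)$. The sign of $w''$ is that of $\kappa e^{\lambda x}/\rho-1$. So $w$ is concave on $[0,x_0]$ and convex on $[x_0,1]$, for some $x_0\in[0,1]$.

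Move the mass of $G$ in $(x_0,1)$ to the endpoints of this interval, preserving the mean. Then collapse all mass in $[0,x_0]$ to its mean $z$. Neither step decreases the integral of $w$. The result is $G'=(1-q)\delta_z+q\delta_1$, with mean $y$ and $z,q<1$.

Define $F'$ by $dF'\propto w\,dG'$. Then $F'=(1-p)\delta_z+p\delta_1$, and $p\le q$ because $w$ decreases. By the Gibbs inequality,
$$\kappa M_{F'}(\lambda)+\rho\,d(p,q)=-\rho\log\int w\,dG'\le-\rho\log\int w\,dG\le\kappa M_F(\lambda)+\rho\,\mathrm{KL}(F\|G).$$
Together with (2), this gives
$$\Lambda_{F'}(\lambda)+\rho\,d(p,q)\le\Lambda_F(\lambda)+\rho\,\mathrm{KL}(F\|G).\tag{12}$$

Second, we eliminate $z$. Let $H$ put mass $(q+a)/\alpha$ at $1$, and distribute the rest on $[0,1)$ in proportion to $\tilde F'$. Then $\alpha\,\mathrm{KL}(H\|\tilde F')=D_a(p,q)$. Since $p\le q$,
$$\alpha\,m(H)=q+a+z(1-p)\frac{1-q+a}{1-p+a}\ge q+a+z(1-q)=y+a.$$
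The Gibbs inequality for $H$, $\tilde F'$, and $\varphi(x)=\lambda x$ now gives
$$\lambda y-\Lambda_{F'}(\lambda)\le D_a(p,q)\le\rho\,d(p,q).$$
With (12), this proves (b).

### Consequences for the Regret

The function $J(F,\cdot)$ is convex and $J(F,0)=0$. So $J(F,\mu_2)\le(\mu_2/\mu_1)J(F,\mu_1)$, and (b) gives $r\le\rho(a)\mu_2/\mu_1<\rho(a)$. For $a\ge a_*$, every problem therefore has $r<1$.

Conversely, take $0\le p<q<1$ and Bernoulli arms with $\mu_1=q$ and $\mu_2=\dots=\mu_K\in(p,q)$. Then $r\ge D_a(p,\mu_2)/d(p,q)$. A suitable choice of $p$, $q$, and $\mu_2$ brings this arbitrarily close to $\rho(a)$. For $a<a_*$, Theorem 1(b) completes the proof. ∎

## C. Proof of Theorem 3

### Upper Bounds

We prove one bound for all $a>0$. Let $\varepsilon\in(0,1]$, $\Delta\ge0$, and $\gamma\in(0,1]$ with $\gamma<1/\rho(a)$. We claim that
$$R(n)\le n\Delta+\sum_{i:\,\Delta_i>\Delta}\left[\frac{(1+\varepsilon)\Delta_i\log(1+n\Delta_i^2)}{J_i}+\frac{C}{\varepsilon^2\Delta_i}\right]+C_\gamma\,n^{1-\gamma}.\tag{13}$$

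Arms with $\Delta_i\le\Delta$ contribute at most $n\Delta$. For the other arms, let $y_i=\mu_1-\kappa\varepsilon\Delta_i$ with $\kappa=v/(2\alpha)$. By Lemma 1, $\lambda_i(\mu_1-y_i)\le\varepsilon J_i/4$.

First, we count the pulls of arm $i$ with value at least $y_i$. Call $s\ge1$ *good* if $W_s\ge(1-\varepsilon/4)sJ_i$. By Lemma 2 and Hoeffding's inequality, $s$ fails to be good with probability at most $\exp(-cs\varepsilon^2\Delta_i^2)$. Let $s_i=(1+\varepsilon)\log(1+n\Delta_i^2)/J_i$. For good $s\ge s_i$, Lemmas 2 and 3 give
$$Q_{i,s}(y_i)\le Ce^{-(1-\varepsilon/2)sJ_i}\le\frac{C}{1+n\Delta_i^2}.$$
We split the pulls by $s=T_{i,t-1}$. At most $s_i+1$ of them have $s<s_i$. In expectation, at most $C/(\varepsilon\Delta_i)^2$ have an $s$ that is not good. Summing the last display over the $n$ rounds bounds the expected number of the rest by $C/\Delta_i^2$.

Second, we count the pulls with value below $y_i$. Group the arms by $\Delta_i\in(2^{-j-1},2^{-j}]$, for $j\ge0$. Whenever such a pull occurs in group $j$, all values are below $\mu_1-\kappa\varepsilon2^{-j-1}$. By Theorem 2(b), Lemma 5 applies with $\beta=1/\rho(a)$. The regret from these pulls in group $j$ is thus at most
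$$2^{-j}\,\mathbb EN_n(\mu_1-\kappa\varepsilon2^{-j-1})\le C\,2^j/\varepsilon^2+2^{-j}C_\gamma n^{1-\gamma}.$$
We sum over the non-empty groups, and use $2^j\le1/\Delta_i$ for one arm in each. This proves (13).

For (a), take $\gamma=1$ and $\Delta=0$. For (b) and (c), take $\varepsilon=1$ and $\Delta=\sqrt{K\log K/n}$. For $x>\Delta$,
$$\frac{\log(1+nx^2)}x\le\frac{\log(1+K\log K)+2\log(x/\Delta)}x\le\frac{C\log K}\Delta.$$
Since $J_i\ge2\Delta_i^2/\alpha$, we obtain
$$R^*(n,K)\le C\sqrt{Kn\log K}+C_\gamma n^{1-\gamma}.$$
This gives the upper bound in (c), and that in (b) with $\gamma=1/2$. By (11), $\rho(1/16)\le2\rho(1/8)\le2$. So $\rho(a)<2$ for $a>1/16$.

### Lower Bounds

Let $a>0$ and $n\ge K\log K$. Take $P_1=\delta_\Delta$ and $P_i=\delta_0$ for $i\ge2$, where
$$\Delta=c_0\sqrt{K\log K/n},\qquad c_0=\min\{1,\sqrt v/2\}.$$
Fix a round $K<t\le n$. At least $(K-1)/2$ suboptimal arms have been pulled $s\le2n/(K-1)\le4n/K$ times. For each of them, $sJ(\delta_0,\Delta)\le\frac12\log K$ by Lemma 1. By Lemma 3, each has a value above $\Delta$ with probability at least $c/K$. By independence, at least one does so with probability at least $c$.

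Reflecting the rewards by $x\mapsto1-x$ turns $\theta$ into $1-\theta$. So Lemma 3 with $\Xi=0$ gives $\mathbb P(\theta_{1,t}\le\Delta\mid\mathcal F_{t-1})\ge c$. Therefore a suboptimal arm is pulled in round $t$ with probability at least $c$.

In the first $K$ rounds, each arm is pulled once. Thus $R(n)\ge c(n-1)\Delta\ge c\sqrt{Kn\log K}$. This proves the lower bound in (b). Together with Theorem 2(c), it also proves the lower bound in (c). ∎

## D. Two-Sided Bound on the Bootstrap Tail

We prove Lemma 3. By monotonicity in $y$, we may assume that $y\ge m(F)$. Let $s_0\ge2/a$ be a constant that is chosen below.

For $s\le s_0$, the quantity $\Xi$ is bounded, so the upper bound is trivial. With probability at least $\min\{a,1\}$, we have $k\ge1$. Then all draws equal one with probability at least $c$, in which case $\theta=1+a>y$. This gives the lower bound.

Now let $s>s_0$ and condition on $k$. Then $b=k/s$ lies in $[a/2,3a/2]$, and $|b-a|\le1/s$. Let $U$ be the sum of the $s+2k$ draws. Since $|s+2k-\alpha s|\le2$, we have $|s\theta-(U-as)|\le2$. The cumulant generating function of $U-as$ is
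$$\Gamma(\lambda)=s\left[(1+2b)\log\frac{M_F(\lambda)+b+be^\lambda}{1+2b}-a\lambda\right].$$
The bracket and its $\lambda$-derivative are Lipschitz in $b$, uniformly over $F$ and $\lambda\in[0,L]$. So $|\Gamma-s\Lambda_F|\le C$ and $|\Gamma'-s\Lambda_F'|\le C$ on $[0,L]$.

Let $\lambda$ attain $J(F,y)$, and let $\zeta=s(\theta-y)$. Let $\mathbb P_\lambda$ be the law under which each draw is tilted by $e^{\lambda x}$. Then
$$\frac{d\mathbb P}{d\mathbb P_\lambda}=e^{\Gamma(\lambda)-\lambda(U-as)},$$
which is within constant factors of $e^{-\Xi-\lambda\zeta}$.

Under $\mathbb P_\lambda$, the draws are i.i.d. in $[0,1]$ with variance at least $c$, as in Lemma 1. The variable $\zeta$ is an affine function of their sum. It satisfies $|\mathbb E_\lambda\zeta|\le C$, because $\Lambda_F'(\lambda)=y$, and its variance lies in $[cs,Cs]$. By the Berry–Esseen theorem, its probability of any interval is within $C/\sqrt s$ of that under the normal law with the same mean and variance. Hence there is a constant $u_0$, not depending on $s_0$, such that
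$$\mathbb P_\lambda(0\le\zeta\le u)\le\frac{C(u+1)}{\sqrt s}\quad(u\ge0),\qquad \mathbb P_\lambda(0<\zeta\le u)\ge\frac{cu}{\sqrt s}\quad(u_0\le u\le\sqrt s).$$
We choose $s_0\ge u_0^2$.

For the upper bound, $\mathbb E_\lambda[e^{-\lambda\zeta};\zeta\ge0]$ is at most $1$. If $\lambda>0$, it also equals
$$\int_0^\infty\lambda e^{-\lambda u}\,\mathbb P_\lambda(0\le\zeta\le u)\,du\le\frac{C}{\lambda\sqrt s},$$
where we used $\lambda\le L$. For the lower bound, take $u=\min\{\sqrt s,Lu_0/\lambda\}\in[u_0,\sqrt s]$. Then
$$\mathbb E_\lambda[e^{-\lambda\zeta};\zeta>0]\ge e^{-Lu_0}\frac{cu}{\sqrt s}\ge\frac{c}{1+\lambda\sqrt s}.$$
By Lemma 1, $\lambda\sqrt s$ is within constant factors of $\sqrt\Xi$. Averaging over $k$ completes the proof. ∎

## E. Upper Bound on the Number of Rounds Without Optimism

We prove Lemma 5 in three steps.

### Small Deviations

We show that there are $\omega>0$ and $\beta_0>1$, depending only on $a$, such that
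$$J(F,\mu_1)\ge u\ \text{ and }\ 0<u\le\omega\quad\Longrightarrow\quad\mathrm{KL}(F\|P_1)\ge\beta_0u.\tag{14}$$
Along the segment from $F$ to $P_1$, the rate $J(\cdot,\mu_1)$ is continuous and ends at zero. The divergence from $P_1$ never exceeds its initial value, by convexity. So we may assume that $J(F,\mu_1)=u$.

Let $x=\mu_1-m(F)$, let $\lambda$ attain the rate, and let $V$ be the variance of $F$. By Lemma 1, both $x$ and $\lambda$ are at most $C\sqrt\omega$. Any tilt of $\tilde F$ with parameter in $[0,\lambda]$ has density at least $e^{-\lambda}$ with respect to $\tilde F$. So $\Lambda_F''\ge e^{-\lambda}(V+a/2)$ on $[0,\lambda]$, and
$$u\le\frac{e^\lambda x^2}{2V+a}.$$

Take $\omega$ so small that $x+x^2\le a/4$, and let $\eta=x/(V+a/4)<1$. Apply the Gibbs inequality to $\varphi(t)=\log(1+\eta(\mu_1-t))$, and use $\log(1+z)\ge z-z^2/(2(1-\eta))$ for $z\ge-\eta$. This gives
$$\mathrm{KL}(F\|P_1)\ge\eta x-\frac{\eta^2(V+x^2)}{2(1-\eta)}\ge\frac{x^2}{2V+a/2}.$$
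Since $V\le1/4$, we get $\mathrm{KL}(F\|P_1)/u\ge e^{-\lambda}(1+2a)/(1+a)$. This proves (14) for small enough $\omega$.

### Tail of the Empirical Rate

Let $\Xi_s=sJ(F_{1,s},y)$. We claim that for all integers $j\ge0$,
$$\mathbb P(j\le\Xi_s<j+1)\le C\sqrt{j+1}\,e^{-\beta(j-\alpha/8)},\tag{15}$$
and that the same bound holds with $\beta_0$ in place of $\beta$ when $j\le\omega s$.

We may assume that $j>\alpha/8$. On the event in (15), Lemma 1 shows that the maximizer in $J(F_{1,s},y)$ is a stationary point of size at most $C\sqrt{(j+1)/s}$. Round it down to a multiple $\lambda'$ of $s^{-1/2}$. Since $\Lambda''\le\alpha/4$, this lowers the objective by at most $\alpha/(8s)$. So $F_{1,s}$ lies in one of at most $C\sqrt{j+1}$ fixed sets
$$\mathcal C_{\lambda'}=\{F\in\mathcal P:\lambda'y-\Lambda_F(\lambda')\ge(j-\alpha/8)/s\}.$$

Each of these sets is a half-space of the form $\{M_F(\lambda')\le\text{const}\}$. For a half-space $\mathcal C$, the Chernoff bound in its Sanov form (Csiszár, 1984) states that
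$$\mathbb P(F_{1,s}\in\mathcal C)\le\exp\Big[-s\inf_{F\in\mathcal C}\mathrm{KL}(F\|P_1)\Big].$$
Every $F\in\mathcal C_{\lambda'}$ satisfies $J(F,\mu_1)\ge J(F,y)\ge(j-\alpha/8)/s$. The assumption of the lemma now gives (15), and (14) gives the version with $\beta_0$.

### Summation over Pulls

Let $Q=Q_{1,s}(y)$. By Lemma 3, $1/Q\le C(1+\sqrt{\Xi_s})e^{\Xi_s}$.

Let $p=(1+\beta_0)/2$, and let $q$ be its conjugate exponent. By (15) with $\beta_0$, we have $\mathbb E[Q^{-p};\Xi_s\le\omega s]\le C$. Hölder's inequality, the bound $(1-Q)^q\le1-Q$, and (1) give
$$\mathbb E\Big[\frac{1-Q}{Q};\ \Xi_s\le\omega s\Big]\le C\,(\mathbb E[1-Q])^{1/q}\le Ce^{-cs(\mu_1-y)^2}.$$
On the complementary event, we use $\min\{1/Q,n\}\le n^{1-\gamma}Q^{-\gamma}$. By (15) with $\beta$,
$$\mathbb E\big[\min\{1/Q,n\};\ \Xi_s>\omega s\big]\le C_{\beta,\gamma}\,n^{1-\gamma}e^{-(\beta-\gamma)\omega s/2}.$$
We sum both bounds over $s\ge1$ and apply Lemma 4(b). ∎
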